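\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Exact Full Conformal Prediction for Random Forests\\ with Noisy Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random forest trained on calibration scores gives adaptive conformal prediction sets. The usual proof of finite-sample coverage, however, requires refitting the forest for every possible value of the test response. We show how to do this exactly for unmodified CART trees, at any depth and in any dimension. Our main assumption is that the responses are independent given the features and have densities of bounded variation. For i.i.d.\ data, a tree then changes only $O(n\log n)$ times in expectation as the test response crosses an interval on which its density is bounded below. This is optimal up to the logarithm. For arbitrary fixed features, under a first-moment condition, the expected number of changes over the whole real line is polynomial. Consequently, full conformal prediction for random forests, and localized conformal prediction with a refitted forest, can be computed exactly in expected polynomial time. Without noise, the prediction set of one tree can have $2^{n^{\Omega(1)}}$ components, and deciding whether it meets a given interval is NP-hard. The upper bounds come from an energy on response space that no CART split can increase.
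\end{abstract}

\section{Motivations}

Let $(X_1,V_1),\dots,(X_{n+1},V_{n+1})$ be exchangeable, with $V_i\in\R$. The response $V_i$ may be a label $Y_i$, or a nonconformity score such as $|Y_i-\widehat\mu(X_i)|$ for a model $\widehat\mu$ trained elsewhere. We observe everything except $V_{n+1}$ and want a set that contains it with probability at least $1-\alpha$.

Amoukou and Brunel \citep{AB23} proposed to fit a Quantile Regression Forest \citep{Mei06} to the calibration scores and to use its weights in Localized Conformal Prediction (LCP) \citep{Guan23}. Their method, LCP-RF, uses the same observations to learn where the model is inaccurate and to calibrate the interval. It also inherits the ability of forests to handle many features of mixed types.

This reuse of the data needs care. The coverage proof of LCP requires weights that treat all $n+1$ points symmetrically, and a forest grown on the first $n$ points does not. For example, take one continuous feature, an independent continuous score, and one fully grown tree without resampling. The test point shares its leaf with its nearest neighbor $j$, and every other point is alone in its leaf. For every $\alpha\ge 1/(n+1)$, LCP then returns $(-\infty,V_j]$, whose coverage is $1/2$. So the marginal guarantee stated in \citep{AB23} does not hold in general for a forest fitted once.

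Full conformal prediction \citep{VGS05} restores the symmetry. For each candidate $v\in\R$, it grows the forest on the sample augmented by $(X_{n+1},v)$. The difficulty is computational. Trees are unstable \citep{Bre96}: moving $v$ can change the root split, each new root split can have many continuations, and these choices can multiply along the depth of the tree. This leads to the question we study.

\begin{center}
\emph{How many different trees does CART produce when one response varies?}
\end{center}

In the worst case the number is superpolynomial. We prove that ordinary response noise prevents the choices from multiplying, whatever the features are.

\section{Related works and contributions}

Exact full conformal algorithms are known for ridge regression \citep{NMV01}, nearest neighbors \citep{PVG11}, the lasso \citep{Lei19} and linear quantile regression \citep{GCC25}. They rely on a closed form or on convexity. Approximations are available under convexity or stability assumptions \citep{NT19,Ndi22,RCL26}. For a general learner, one can round the responses to a grid \citep{CCB18}, which preserves coverage but changes the fitted model. For forests, the usual choices are sample splitting, out-of-bag calibration \citep{JBLL14}, and the jackknife+-after-bootstrap \citep{KXB20}, whose general guarantee is $1-2\alpha$. To our knowledge, no exact full conformal algorithm with a polynomial guarantee was known for regression trees of unrestricted depth and dimension.

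The closest analogue of our results concerns the lasso. Its regularization path is exponentially long in the worst case \citep{MY12} and polynomially long after a perturbation of the design \citep{LS18}, in the sense of smoothed analysis \citep{ST04}. Following a solution along the test response is the idea of \citep{Lei19}. The description of CART selection events by inequalities in the responses is used for selective inference in \citep{NGW22}. The sensitivity of trees to deleted observations is studied in \citep{HY23}, where stability is obtained by randomizing the learner.

Near-ties in a single noisy maximization are controlled by winner-gap lemmas \citep{BV06}, and weighted surface areas of convex sets are a classical subject \citep{Naz03}. A tree solves a long sequence of maximizations with the same noise, and each outcome determines the next problem. A union bound over the possible nodes can therefore be exponentially large. Our new ingredient is an inequality that passes from a node to all its possible children without any loss.

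The contributions of this paper are: (1) a bound on the total boundary between the regions of response space on which CART is constant, for independent responses with densities of bounded variation, with no dependence on depth or dimension (Theorem \ref{thm:main}); (2) near-linear and polynomial bounds, under the two sets of conditions in Theorem \ref{thm:path}, on the number of refits along the test response; (3) under the same conditions, exact computation of refitted LCP-RF and of full conformal random forests in expected polynomial time (Theorem \ref{thm:exact}); (4) a linear lower bound with noise, and hardness without it (Theorems \ref{thm:linear} and \ref{thm:hard}). All proofs are in the Supplementary Materials.

\section{Refitted Random Forest Localizer}

\textbf{Greedy trees.} A tree is grown on $n+1$ points with responses $y\in\R^{n+1}$ and integer multiplicities $m_i\ge0$. The multiplicities describe the bootstrap sample or subsample, and their sum $M$ satisfies $2\le M\le n+1$. For a set $A$ of points, write $|A|=\sum_{i\in A}m_i$ for its weight and $\bar y_A=\sum_{i\in A}m_iy_i/|A|$ for its mean.

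The root is $\{i:m_i>0\}$. Each node $t$ has a family of \emph{admissible} splits $\{A,t\setminus A\}$ into two nonempty parts. This family may depend on the features, the multiplicities, a random seed and the splits above $t$, but not otherwise on $y$. If it is empty, $t$ is a leaf. Otherwise we choose the admissible split that maximizes the CART criterion \citep{BFOS84}
\begin{equation}\label{eq:cart}
\Delta(A)=\frac{|A|\,|t\setminus A|}{|t|}\,\big(\bar y_A-\bar y_{t\setminus A}\big)^2 .
\end{equation}
Ties are broken by an order that does not depend on $y$. Each admissible split comes with a rule, also independent of $y$, that routes the points with $m_i=0$. We denote the resulting tree by $T(y)$.

This definition includes the regression trees of Breiman's forest \citep{Bre01}, with the random candidate features drawn in advance for each position in the tree. It allows any minimum leaf size and any maximum depth, as well as random thresholds, oblique splits and splits on subsets of a categorical feature. The splits need not be balanced.

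\textbf{Weights and prediction set.} Draw multiplicities $m_{b,i}$ and seeds for trees $b=1,\dots,B$, independently of the data, and keep them fixed. For $v\in\R$, grow all trees on $y=(V_1,\dots,V_n,v)$. Let $t_b^v(i)$ be the leaf of tree $b$ to which point $i$ is routed, and put
\[
w_{ij}^v=\frac1B\sum_{b=1}^B\frac{m_{b,j}\,\one\{j\in t_b^v(i)\}}{|t_b^v(i)|}.
\]
We consider two scores:
\begin{equation}\label{eq:scores}
S_i(v)=\sum_{j=1}^{n+1}w^v_{ij}\one\{y_j<y_i\}\quad\text{(local rank)},\qquad
S_i(v)=\Big|y_i-\sum_{j=1}^{n+1}w^v_{ij}y_j\Big|\quad\text{(residual)}.
\end{equation}
In both cases the prediction set is
\begin{equation}\label{eq:set}
C(X_{n+1})=\big\{v:\ \#\{i:S_i(v)<S_{n+1}(v)\}<\lceil(1-\alpha)(n+1)\rceil\big\}.
\end{equation}
The local rank gives LCP, written as a full conformal method \citep{Guan23,HB25}. We call this \emph{refitted LCP-RF}. The residual, with $V_i=Y_i$, gives full conformal prediction for the regression forest itself, with no sample splitting.

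We call the forest \emph{symmetric} if the vectors $(m_{b,i})_{b\le B}$ are exchangeable in $i$ and independent of the seeds, and if the admissible splits, routing and tie-breaking do not depend on how the points are numbered. Bootstrap forests that break ties by feature and threshold are symmetric.

\section{Sensitivity of greedy trees to their responses}

In this section the features, multiplicities and seed are fixed and arbitrary. Fix all responses except the $i$-th. A value $v$ is a \emph{breakpoint} if $T(y)$, as a function of $y_i$, is not constant on any neighborhood of $v$. The breakpoints form a finite set $\cB_i$, which depends on the other responses.

\begin{assumption}\label{ass:noise}
The responses $V_i$ are independent, and $V_i$ has a density $f_i$ with finite total variation $\phi_i=\int_\R|df_i|$.
\end{assumption}

At a jump of $f_i$, we take its value to be the smaller one-sided limit. A bounded unimodal density has $\phi_i=2\sup f_i$. Thus any regression model with Gaussian noise of variance at least $\sigma^2$ satisfies the assumption with $\phi_i\le1/\sigma$, whatever the regression function. Passing from $Y_i$ to $|Y_i-\widehat\mu(X_i)|$ at most doubles $\phi_i$.

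\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:noise}, every greedy tree satisfies
\[
\sum_{i=1}^{n+1}\E\sum_{v\in\cB_i}f_i(v)\ \le\ 4M\log M\sum_{i=1}^{n+1}\phi_i .
\]
\end{theorem}

The bound involves neither the depth nor the number of admissible splits. For uniform responses it is $O(n^2\log n)$. For comparison, the same quantity for the permutation that sorts the responses is $n(n+1)$.

Here is the idea of the proof. The responses that lead to a given node through given splits form a polyhedral cone. Restrict the density to this cone, and measure its variation under transfers of response between two points of the node. Summing over pairs of points defines an energy. A split creates new boundaries, where two candidate splits tie, and this adds energy. It also separates some pairs of points, and this removes energy. For the criterion \eqref{eq:cart}, the amount removed pays for the amount added, once both sides of each boundary are counted together.

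The same argument bounds the effect of perturbing all responses at once.

\begin{corollary}\label{cor:stable}
Under Assumption \ref{ass:noise}, for every fixed $\xi\in\R^{n+1}$,
\[
\Prob\big(T(V+\xi)\ne T(V)\big)\le 4\|\xi\|_\infty\,M\log M\sum_{i=1}^{n+1}\phi_i .
\]
\end{corollary}

\section{Exact Conformal Prediction}

\subsection{Following a tree along the test response}

At a node containing the test point, $\sqrt{\Delta(A)}$ is the absolute value of an affine function of $v$. This suggests the following procedure, for a node $t$ and an open interval $J$.

\medskip
\noindent\textsc{Grow}$(t,J)$:
\begin{enumerate}
\item If $t$ is a leaf or $n+1\notin t$, grow the subtree of $t$ as usual and return. This subtree does not depend on $v$.
\item Otherwise compute the upper envelope over $J$ of the affine functions above, taken with both signs. Its \emph{vertices} cut $J$ into open intervals.
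\item For each such interval $J'$, apply the split that wins on $J'$ and call \textsc{Grow} on both children with the interval $J'$.
\end{enumerate}

Started at the root, this lists the trees for all $v\in J$ other than the vertices. Let $K(J)$ be the total number of vertices found in all calls. Every breakpoint in $J$ is a vertex.

We count arithmetic operations, comparisons and square roots at unit cost. Let $\tau(N)$ bound the time needed to grow a subtree of weight $N$ by scanning the sample and the admissible splits at each node, with $\tau(N)/N$ nondecreasing. For axis-aligned splits on $p$ features, $\tau(N)=O(pN^2\log N)$ always suffices.

\begin{theorem}\label{thm:path}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Suppose that the data are i.i.d.\ and the forest is symmetric. Suppose that $V$ given $X=x$ has a density $f(\cdot\mid x)$ of total variation $\phi(x)$, with $\E\phi(X)\le\phi$. Let $J$ be an open interval, possibly depending on $X_{n+1}$, on which $f(\cdot\mid X_{n+1})\ge\lambda>0$. Then each tree satisfies
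\[
\E K(J)\le \frac{4\phi}{\lambda}\,(n+1)\log(n+1),
\]
and \textsc{Grow} runs in expected time $O\big((1+n\phi/\lambda)\,\tau(n+1)\big)$.
\item[(ii)] Fix arbitrary features, including $X_{n+1}$. Suppose that $V_1,\dots,V_n$ satisfy Assumption \ref{ass:noise}, with
\[
\phi_i\le\phi,\qquad \E\max_{i\le n}|V_i|\le R,\qquad \int|v|\,|df_i(v)|\le\phi R .
\]
Then each tree satisfies $\E K(\R)\le c\,\phi R\,n^2\log^2n$, where $c$ is a universal constant.
\end{enumerate}
\end{theorem}

In case (i), the whole continuum of refits costs $O(n)$ times the bound for one fit. Case (ii) needs no lower bound on a density and no assumption on the test point. For Gaussian noise of variance $\sigma^2$ around a regression function bounded by one, it applies with $\phi R=O(1/\sigma+\sqrt{\log n})$.

\subsection{Coverage and running time}

\begin{theorem}\label{thm:exact}
Use either score in \eqref{eq:scores}. If the data are exchangeable and the forest is symmetric, then
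\[
\Prob\big(V_{n+1}\in C(X_{n+1})\big)\ge1-\alpha .
\]
Suppose that a tree can be grown and evaluated in polynomial time. Under the conditions of Theorem \ref{thm:path}(ii), $C(X_{n+1})$ can be computed exactly, as a finite union of intervals and points, in expected time polynomial in the size of the data, $B$ and $\phi R$. Under the conditions of Theorem \ref{thm:path}(i), the same holds for $C(X_{n+1})\cap J$, with $\phi/\lambda$ in place of $\phi R$.
\end{theorem}

The coverage inequality is the standard one for full conformal prediction. The noise assumption is used only for the running time, and the algorithm does not need to know $\phi$ or $R$.

\textbf{Remark.} One can also supply the noise. Grow the trees on $y_i+\sigma Z_i$, with i.i.d.\ standard Gaussian $Z_1,\dots,Z_{n+1}$ drawn once. This preserves symmetry, and Theorem \ref{thm:path}(ii) then applies to every data set with responses in $[-1,1]$.

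In practice, full conformal prediction is often approximated by refitting only at grid values of $v$, without rounding the other responses. For forests, this shortcut has the following guarantee.

\begin{corollary}\label{cor:grid}
Suppose that the data are i.i.d., the forest is symmetric and $\E\phi(X)\le\phi$. Define $C_\delta$ as in \eqref{eq:set}, replacing $w^v$ by the weights at a grid point within distance $\delta$ of $v$. Then
\[
\Prob\big(V_{n+1}\in C_\delta(X_{n+1})\big)\ge1-\alpha-2\delta\phi\,\big(1+4B(n+1)\log(n+1)\big).
\]
\end{corollary}

\section{Lower bounds}

The first result shows that the counts in Theorem \ref{thm:main} and Theorem \ref{thm:path}(i) are optimal in $n$ up to the logarithm.

\begin{theorem}\label{thm:linear}
Let $X$ be uniform on the standard basis of $\R^p$ with $p=(n+1)^2$, and let $V$ be independent and uniform on $(0,1)$. For the fully grown axis-aligned tree without resampling, $\E\,\#(\cB_{n+1}\cap(0,1))\ge(n-1)/4$.
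\end{theorem}

The second shows that a polynomial bound cannot hold for all data sets.

\begin{theorem}\label{thm:hard}
Fix $\alpha\in(0,1)$. Consider refitted LCP-RF with one axis-aligned tree and no resampling, where a node is split whenever it has at least three points and a nonconstant feature. The inputs are binary features, rational scores and an interval $I$ with rational endpoints. Then:
\begin{enumerate}
\item[(i)] deciding whether $C(X_{n+1})\cap I\neq\varnothing$ is NP-hard;
\item[(ii)] computing the length of $C(X_{n+1})\cap I$ is \#P-hard;
\item[(iii)] for some $c>0$ and infinitely many $n$, there are inputs for which $C(X_{n+1})$ has at least $2^{n^c}$ connected components.
\end{enumerate}
\end{theorem}

In the construction, the tree reads the binary digits of $v$ one at a time and then evaluates a Boolean formula on them. The scores must be set with exponential precision, which is consistent with Theorem \ref{thm:path}.

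\section{Conclusion}

A forest localizer can be learned and calibrated on the same scores, with coverage $1-\alpha$ and with the CART criterion unchanged. Under the noise conditions above, the required refitting takes expected polynomial time in any dimension. The same is true of full conformal prediction for Breiman's regression forest.

The cost is paid for each test point, and we have not studied its practical size. Our proofs do not cover boosting, response-dependent stopping or pruning, or other split criteria. We make no claim about conditional or training-conditional coverage of the refitted method. We also leave open whether the logarithm in Theorem \ref{thm:main} is needed, and whether a near-linear bound holds for every fixed test point.

\begin{thebibliography}{99}\small
\bibitem{AB23} S.~I. Amoukou and N.~J-B. Brunel. Adaptive conformal prediction by reweighting nonconformity scores. arXiv:2303.12695, 2023.
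\bibitem{BV06} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem{Bre96} L. Breiman. Heuristics of instability and stabilization in model selection. \emph{Annals of Statistics}, 24, 1996.
\bibitem{Bre01} L. Breiman. Random forests. \emph{Machine Learning}, 45, 2001.
\bibitem{BFOS84} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{CCB18} W. Chen, K.-J. Chun and R.~F. Barber. Discretized conformal prediction for efficient distribution-free inference. \emph{Stat}, 7, 2018.
\bibitem{GCC25} I. Gibbs, J. Cherian and E. Cand\`es. Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society B}, 87, 2025.
\bibitem{Guan23} L. Guan. Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika}, 110, 2023.
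\bibitem{HY23} S. Hara and Y. Yoshida. Average sensitivity of decision tree learning. \emph{ICLR}, 2023.
\bibitem{HB25} R. Hore and R.~F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. \emph{Journal of the Royal Statistical Society B}, 87, 2025.
\bibitem{JBLL14} U. Johansson, H. Bostr\"om, T. L\"ofstr\"om and H. Linusson. Regression conformal prediction with random forests. \emph{Machine Learning}, 97, 2014.
\bibitem{KXB20} B. Kim, C. Xu and R.~F. Barber. Predictive inference is free with the jackknife+-after-bootstrap. \emph{NeurIPS}, 2020.
\bibitem{Lei19} J. Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. \emph{Biometrika}, 106, 2019.
\bibitem{LS18} Y. Li and Y. Singer. The well-tempered lasso. \emph{ICML}, 2018.
\bibitem{MY12} J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. \emph{ICML}, 2012.
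\bibitem{Mei06} N. Meinshausen. Quantile regression forests. \emph{Journal of Machine Learning Research}, 7, 2006.
\bibitem{Naz03} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, Springer, 2003.
\bibitem{Ndi22} E. Ndiaye. Stable conformal prediction sets. \emph{ICML}, 2022.
\bibitem{NT19} E. Ndiaye and I. Takeuchi. Computing full conformal prediction set with approximate homotopy. \emph{NeurIPS}, 2019.
\bibitem{NGW22} A. Neufeld, L. Gao and D. Witten. Tree-values: selective inference for regression trees. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{NMV01} I. Nouretdinov, T. Melluish and V. Vovk. Ridge regression confidence machine. \emph{ICML}, 2001.
\bibitem{PVG11} H. Papadopoulos, V. Vovk and A. Gammerman. Regression conformal prediction with nearest neighbours. \emph{Journal of Artificial Intelligence Research}, 40, 2011.
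\bibitem{RCL26} D.~L. Razafindrakoto, A. Celisse and J. Lacaille. Approximate full conformal prediction in an RKHS. arXiv:2601.13102, 2026.
\bibitem{ST04} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 2004.
\bibitem{VGS05} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{thm:main}: sensitivity of greedy trees}

Responses with $m_i=0$ do not affect the tree. We discard them and work in $\R^D$, where $D$ is the number of remaining points. We may assume $D\ge2$. Surface measure is denoted by $d\mathcal H$.

\subsection{Cells and walls}

Let $t$ be a node of weight $N$. Either side $A$ of an admissible split is called an \emph{oriented split}. Put $s_A=\sqrt{|A|(N-|A|)}$ and define $\psi_A\in\R^D$ by
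\[
\psi_A(i)=\frac{m_i}{s_A}\Big(\one\{i\in A\}-\frac{|A|}{N}\Big)\quad(i\in t),\qquad\psi_A(i)=0\quad(i\notin t).
\]
Then $\Delta(A)=N\ip{\psi_A}{y}^2$ and $\psi_{t\setminus A}=-\psi_A$. So CART maximizes $\ip{\psi_A}{y}$ over the oriented splits.

The vectors $\psi_A$ are distinct and lie on the ellipsoid $\sum_i\psi(i)^2/m_i=1/N$, so no three are collinear. Hence three oriented splits of one node can tie only on a subspace of codimension two.

A \emph{history} is a sequence $\pi=(A_1,t_1,\dots,A_r,t_r)$, where $t_0$ is the root, $A_l$ is an oriented split of $t_{l-1}$ that is admissible after the earlier splits, and $t_l\in\{A_l,t_{l-1}\setminus A_l\}$. Its node is $t_r$ and its weight is $|t_r|$. Its \emph{cell} $\Omega_\pi$ is the set of $y$ for which every $A_l$ is the unique maximizer at $t_{l-1}$. This is an open convex polyhedron, possibly empty. The empty history has cell $\R^D$. The histories form a finite rooted tree, along which weights strictly decrease.

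For an unordered pair $A\ne A'$ of oriented splits at the node of $\pi$, define the \emph{wall}
\[
\Gamma=\Gamma(\pi,A,A')=\{y\in\Omega_\pi:\text{ the maximizers at the node of $\pi$ are exactly }A,A'\}.
\]
It lies in the hyperplane orthogonal to $h_\Gamma=\psi_A-\psi_{A'}$. Its weight is that of $\pi$. For a function $F\ge0$, let
\[
\mu_F(\Gamma)=\frac1{\|h_\Gamma\|_2}\int_\Gamma F\,d\mathcal H .
\]

\subsection{An identity for two competing splits}

For a set $t$ of points, define the seminorm
\[
q_t(g)=\sum_{\{i,j\}\subset t}|m_jg_i-m_ig_j|,\qquad g\in\R^D .
\]
For an oriented split $A$ of $t$, define $u_A\in\R^D$ by
\[
\ip{g}{u_A}=\sum_{i\in A}\ \sum_{j\in t\setminus A}(m_jg_i-m_ig_j).
\]
Write $\bar q_A=q_A+q_{t\setminus A}$. Each pair of points lies in $A$, lies in $t\setminus A$, or is separated by the split. Therefore
\begin{equation}\label{eq:pairs}
\bar q_A(g)+|\ip{g}{u_A}|\le q_t(g).
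\end{equation}

\begin{lemma}\label{lem:algebra}
Let $A\neq A'$ be oriented splits of a node $t$ of weight $N$, and let $h=\psi_A-\psi_{A'}$. Define
\[
\In=\bar q_A(h)+\bar q_{A'}(h),\qquad \Out=\ip{h}{u_A}+\ip{-h}{u_{A'}}.
\]
Then $\In\le\Out$ and $N\|h\|_1\le4\,\Out$.
\end{lemma}

\begin{proof}
Let $a,b,c,d$ be the weights of $A\cap A'$, $A\setminus A'$, $A'\setminus A$ and $t\setminus(A\cup A')$. Put $s=s_A$, $s'=s_{A'}$ and $\theta=1/s+1/s'$. Then
\[
s^2=(ac+bd)+(ad+bc),\qquad s'^2=(ab+cd)+(ad+bc).
\]
For $i,j\in t$,
\begin{equation}\label{eq:diff}
m_jh_i-m_ih_j=m_im_j\Big(\frac{\one_A(i)-\one_A(j)}{s}-\frac{\one_{A'}(i)-\one_{A'}(j)}{s'}\Big).
\end{equation}
Summing over $i\in A$ and $j\in t\setminus A$ gives $\ip{h}{u_A}=s-(ad-bc)/s'$. By symmetry,
\[
\Out=s+s'-(ad-bc)\theta .
\]
Summing absolute values over the pairs not separated by $A$ gives $\bar q_A(h)=(ab+cd)/s'$. Similarly, $\bar q_{A'}(h)=(ac+bd)/s$. Hence
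\[
\In=\frac{ab+cd}{s'}+\frac{ac+bd}{s}=s+s'-(ad+bc)\theta=\Out-2bc\,\theta ,
\]
which proves the first claim.

Summing the absolute value of \eqref{eq:diff} over all pairs gives
\[
q_t(h)=\In+bc\,\theta+ad\,\Big|\frac1s-\frac1{s'}\Big| .
\]
Since $ad\le ss'$, the last term is at most
\[
|s-s'|=\frac{|(ac+bd)-(ab+cd)|}{s+s'}\le\In .
\]
Thus $q_t(h)\le2\,\In+bc\,\theta\le2\,\Out$. Finally, $\sum_{j\in t}h_j=0$, so $Nh_i=\sum_{j\in t}(m_jh_i-m_ih_j)$ for $i\in t$. This gives $N\|h\|_1\le2q_t(h)\le4\,\Out$.
\end{proof}

\subsection{The energy does not increase}

Let $F\ge0$ be Lipschitz with compact support. For a history $\pi$ with node $t$, define
\[
\cE(\pi)=\int_{\Omega_\pi}q_t(\nabla F)\,dy+\int_{\partial\Omega_\pi}q_t(\nu)\,F\,d\mathcal H ,
\]
where $\nu$ is the inward unit normal.

\begin{lemma}\label{lem:energy}
For every history $\pi$,
\[
\sum_{\Gamma\text{ wall of }\pi}\mu_F(\Gamma)\,\Out(\Gamma)\le\cE(\pi)
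\qquad\text{and}\qquad
\sum_{\pi'\text{ child of }\pi}\cE(\pi')\le\cE(\pi).
\]
The second sum runs over all oriented splits and both of their sides.
\end{lemma}

\begin{proof}
There is nothing to prove at a leaf. Otherwise write $\Omega=\Omega_\pi$, and let $\Omega_A\subset\Omega$ be the set on which $A$ is the unique maximizer at the node $t$ of $\pi$. Up to $\mathcal H$-null sets, the boundary of $\Omega_A$ has two parts.

The first is $\partial\Omega_A\cap\Omega$. Triple ties are null, so this is the disjoint union of the walls $\Gamma(\pi,A,A')$ over $A'\neq A$. On such a wall, the inward normal is $(\psi_A-\psi_{A'})/\|\psi_A-\psi_{A'}\|_2$.

The second is $\partial\Omega_A\cap\partial\Omega$. Near almost every point of this set, both polyhedra are half-spaces. As $\Omega_A\subset\Omega$, they are the same half-space. So their inward normals agree, and these parts are almost disjoint for different $A$.

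For a seminorm $q$, put
\[
O_A(q)=\int_{\Omega_A}q(\nabla F)\,dy+\int_{\partial\Omega_A\cap\partial\Omega}q(\nu)\,F\,d\mathcal H .
\]
The preceding paragraph gives $\sum_AO_A(q_t)\le\cE(\pi)$.

The divergence theorem for the vector field $Fu_A$ on $\Omega_A$ reads
\[
\int_{\Omega_A}\ip{\nabla F}{u_A}\,dy+\int_{\partial\Omega_A}\ip{\nu}{u_A}F\,d\mathcal H=0 .
\]
Isolating the walls and using \eqref{eq:pairs}, we obtain
\[
\sum_{A'\ne A}\mu_F\big(\Gamma(\pi,A,A')\big)\ip{\psi_A-\psi_{A'}}{u_A}
\le O_A\big(|\ip{\cdot}{u_A}|\big)\le O_A(q_t)-O_A(\bar q_A).
\]
Now sum over $A$. Each wall appears once from each side, so
\begin{equation}\label{eq:flux}
\sum_\Gamma\mu_F(\Gamma)\,\Out(\Gamma)\le\cE(\pi)-\sum_AO_A(\bar q_A).
\end{equation}
This proves the first claim.

The two children of $\pi$ that use $A$ both have cell $\Omega_A$, and their seminorms add up to $\bar q_A$. Therefore
\[
\sum_{\pi'}\cE(\pi')=\sum_AO_A(\bar q_A)+\sum_\Gamma\mu_F(\Gamma)\,\In(\Gamma).
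\]
By Lemma \ref{lem:algebra} and \eqref{eq:flux}, this is at most $\cE(\pi)$.
\end{proof}

\begin{lemma}\label{lem:walls}
Let $F\ge0$ be Lipschitz with compact support. For every $N\in\{2,\dots,M\}$,
\begin{equation}\label{eq:walls}
\sum_{\Gamma\text{ of weight }N}\|h_\Gamma\|_1\,\mu_F(\Gamma)\le\frac{4M}{N}\sum_{i}\int|\partial_iF| .
\end{equation}
The inequality also holds for the density $f=\prod_if_i$ of Assumption \ref{ass:noise}, with $\sum_i\phi_i$ in place of the last sum.
\end{lemma}

\begin{proof}
No history of weight $N$ extends another one. Applying the second inequality of Lemma \ref{lem:energy} repeatedly from the root therefore gives
\[
\sum_{\pi\text{ of weight }N}\cE(\pi)\le\cE(\varnothing)=\int\sum_{i<j}|m_j\partial_iF-m_i\partial_jF|\le M\sum_i\int|\partial_iF| .
\]
The first inequality of Lemma \ref{lem:energy} and the bound $\|h_\Gamma\|_1\le4\,\Out(\Gamma)/N$ now give \eqref{eq:walls}.

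For the last claim, convolve $f_i$ with a smooth probability density supported in $[-1/k,1/k]$. Multiply the result by the cutoff that equals $1$ on $[-k,k]$, vanishes outside $[-2k,2k]$, and is linear in between. The resulting $f_i^{(k)}$ is Lipschitz with compact support. Its integral is at most one and its total variation is at most $\phi_i+1/k$. By our convention at jumps, $\liminf_kf_i^{(k)}\ge f_i$ everywhere. Apply \eqref{eq:walls} to $\prod_if_i^{(k)}$ and use Fatou's lemma on each wall.
\end{proof}

\subsection{From walls to breakpoints}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a direction. Almost every line in this direction lies in none of the finitely many tie hyperplanes and meets no triple tie. Let $y$ be a point of such a line. If every internal node of $T(y)$ has a unique maximizing oriented split, then $T$ is constant near $y$. Otherwise, choose a tied node with no tied ancestor. Then $y$ lies in the cell of the corresponding history, and hence on one of its walls. So every change of the tree along the line occurs on a wall.

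Projecting a wall along the $i$-th coordinate gives, for every measurable $F\ge0$,
\begin{equation}\label{eq:proj}
\int\sum_{v:\,(y_{-i},v)\in\Gamma}F(y_{-i},v)\,dy_{-i}=|h_\Gamma(i)|\,\mu_F(\Gamma).
\end{equation}
Let $W_{i,N}$ be the sum of $f_i(v)$ over all pairs $(v,\Gamma)$ such that $\Gamma$ has weight $N$ and $(V_{-i},v)\in\Gamma$. By \eqref{eq:proj} and Lemma \ref{lem:walls},
\begin{equation}\label{eq:W}
\sum_i\E W_{i,N}\le\frac{4M}N\sum_i\phi_i .
\end{equation}
Almost surely, $\sum_{v\in\cB_i}f_i(v)\le\sum_NW_{i,N}$. The theorem follows from $\sum_{N=2}^M1/N\le\log M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
Outside a null event, if the two trees differ then the segment from $V$ to $V+\xi$ meets a wall. By a change of variables, the expected number of its intersections with $\Gamma$ is
\[
|\ip{h_\Gamma}{\xi}|\int_0^1\mu_{f(\cdot-s\xi)}(\Gamma)\,ds .
\]
We have $|\ip{h_\Gamma}{\xi}|\le\|h_\Gamma\|_1\|\xi\|_\infty$, and translation does not change the $\phi_i$. Apply Lemma \ref{lem:walls} for each $s$ and sum over $N$.
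\end{proof}

\section{Proof of Theorem \ref{thm:path}: number of refits}

Almost surely, no two oriented splits of a node define the same affine function of $v$. In a call \textsc{Grow}$(t,J')$, all ancestors of $t$ therefore have unique maximizers throughout $J'$. Triple ties are also avoided almost surely. So the vertices found by the algorithm correspond to distinct pairs $(v,\Gamma)$ with $(V_1,\dots,V_n,v)\in\Gamma$, and it suffices to count these pairs.

\begin{proof}[Proof of (i)]
Apply \eqref{eq:W} conditionally on the features, multiplicities and seed, with $W_{i,N}=0$ when $m_i=0$. Then take expectations. By symmetry, $\E W_{i,N}$ does not depend on $i$, so
\begin{equation}\label{eq:sym}
\E W_{n+1,N}\le\frac{4(n+1)\phi}{N}.
\end{equation}
Each vertex in $J$ at a node of weight $N$ contributes at least $\lambda$ to $W_{n+1,N}$. The expected number of such vertices is thus at most $4(n+1)\phi/(\lambda N)$. Summing over $N$ bounds $\E K(J)$.

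At a node of weight $N$, the slope of an affine function depends only on its sign and on the weight of the child containing the test point. So there are fewer than $2N$ possible slopes, in a known order. Keeping the largest intercept for each slope, we compute the envelope with one scan of the splits and $O(N)$ further operations.

In each call, regard the leftmost subinterval as continuing the current fit, and each vertex as starting a new fit of the subtree at that node. The total time is then
\[
O\Big(\tau(n+1)+\sum_{\text{vertices}}\tau(\text{weight of the node})\Big).
\]
Since $\tau(N)/N$ is nondecreasing, the expectation of the sum is at most
\[
\sum_{N=2}^{n+1}\frac{4(n+1)\phi}{\lambda}\,\frac{\tau(N)}{N}\le\frac{4n\phi}{\lambda}\,\tau(n+1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Condition on the multiplicities and seed. If $m_{n+1}=0$, then $K(\R)=0$. Otherwise write a response vector as $(y,v)$, where $y$ collects the other in-bag responses. Let $f(y)$ be their joint density and put $\rho(y)=R+\max_i|y_i|$.

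Consider a wall of weight $N$ with normal $h$, and write $h_\star=h(n+1)$. By \eqref{eq:proj}, only walls with $h_\star\ne0$ contribute. The last coordinate of $\psi_A$ is
\[
\pm\frac{m_{n+1}}{N}\sqrt{\frac{k}{N-k}},
\]
where $k\in\{1,\dots,N-1\}$ is the weight of the side not containing $n+1$. The function $k\mapsto\sqrt{k/(N-k)}$ is at least $N^{-1/2}$ on $[1,N-1]$, and its derivative there is at least $1/(2N)$. Hence $|h_\star|\ge1/(2N^2)$. Also $\|\psi_A\|_1=2s_A/N\le1$, so $\|h\|_1\le2$.

On the wall, $|h_\star||v|\le(\|h\|_1-|h_\star|)\rho(y)$. It follows that
\begin{equation}\label{eq:tail}
|v|\le4M^2\rho(y)\qquad\text{and}\qquad|h_\star|\le\frac{\|h\|_1}{1+|v|/\rho(y)} .
\end{equation}
Let $g$ be the even function that equals $1/(1+|u|)$ for $|u|\le4M^2$, decreases linearly to zero at $|u|=4M^2+1$, and vanishes beyond. Integration by parts gives
\[
G:=\int g=\int|ug'(u)|\,du=O(\log M).
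\]

Assume first that the $f_i$ are Lipschitz with compact support. Then so is $F(y,v)=f(y)\,g(v/\rho(y))$. By \eqref{eq:proj}, \eqref{eq:tail} and Lemma \ref{lem:walls},
\[
\E K(\R)\le\sum_\Gamma|h_\Gamma(n+1)|\,\mu_f(\Gamma)\le\sum_\Gamma\|h_\Gamma\|_1\,\mu_F(\Gamma)\le4M\log M\Big(\int|\partial_vF|+\sum_{i\le n}\int|\partial_iF|\Big).
\]
Here $f$ is viewed as a function of $(y,v)$ that does not depend on $v$.

We have $\int|\partial_vF|\le2$. Differentiating in $y_i$ and integrating first over $v$ gives
\[
\int|\partial_iF|\le G\int\big(\rho\,|\partial_if|+f\,|\partial_i\rho|\big)\,dy .
\]
Almost everywhere, $\sum_i|\partial_i\rho|=1$. Since $\rho\le R+|y_i|+\max_{j\ne i}|y_j|$, the assumptions give $\int\rho|\partial_if|\le3\phi R$. Therefore
\[
\E K(\R)\le4M\log M\,\big(2+G(1+3n\phi R)\big).
\]
Finally, $\phi R\ge|\int v\,df_i(v)|=1$, which gives the stated form.

For general $f_i$, run the same calculation with the functions $f_i^{(k)}$ from the proof of Lemma \ref{lem:walls}. The calculation only needs their integrals to be at most one. They satisfy the three assumed bounds up to $o(1)$. In particular, the cutoff adds at most $2\Prob(|V_i|\ge k-1)$ to $\int|v||df_i^{(k)}|$. Fatou's lemma completes the proof.
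\end{proof}

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:grid}}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Given the seeds, the triples $(X_i,V_i,(m_{b,i})_{b\le B})$ are exchangeable. At $v=V_{n+1}$, permuting them permutes the scores. So the scores are exchangeable. In any list of $n+1$ numbers, at least $k$ entries have fewer than $k$ entries strictly below them. Taking $k=\lceil(1-\alpha)(n+1)\rceil$ proves the coverage bound.

To compute the set, run \textsc{Grow} for each tree on $\R$ or on $J$, and merge the $B$ ordered lists of vertices. Let $K$ be their total length. Between consecutive vertices, the matrix $w^v$ is constant. On such an interval, the local ranks change only at $V_1,\dots,V_n$. The residuals are absolute values of affine functions, so each comparison of $S_i$ with $S_{n+1}$ changes at no more than two points.

In both cases, at most $2n$ further points cut the interval into pieces on which membership in \eqref{eq:set} is constant. We test one point of each piece, and every endpoint, by fitting the forest there. The total time is at most $K+1$ times a polynomial in $B$ and the size of the data. Theorem \ref{thm:path} bounds $\E K$.
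\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grid}]
Let $\cB$ be the union of the sets $\cB_{n+1}$ over the trees. If $V_{n+1}$ is at distance more than $\delta$ from $\cB$, it belongs to $C_\delta$ exactly when it belongs to $C$.

Condition on everything except $V_{n+1}$, and write $f=f(\cdot\mid X_{n+1})$. If $|v-v'|\le\delta$, then $f(v)\le f(v')+|df|([v-\delta,v+\delta])$. Integrating over the $\delta$-neighborhood of $\cB$ bounds its conditional probability by
\[
2\delta\sum_{v'\in\cB}f(v')+2\delta\,\phi(X_{n+1}).
\]
Inequality \eqref{eq:sym} did not use a lower bound on the density. It gives $\E\sum_{v'\in\cB}f(v')\le4B\phi(n+1)\log(n+1)$, and the result follows.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}: linear lower bound}

With probability at least $1/2$, the $n+1$ feature vectors are distinct. Work on this event, with $V_1,\dots,V_n$ distinct. Each admissible split then removes one point. At a node $t$ of size $N$, we have $\Delta(\{i\})=\frac{N}{N-1}(y_i-\bar y_t)^2$, so CART removes a point farthest from the mean.

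Suppose that $V_j$ is not a breakpoint. Then the tree is the same for all $v$ near $V_j$. Let $t$ be the node at which it separates $j$ from $n+1$, and suppose that $t$ has at least three points. The removed point is a fixed one of $j$ and $n+1$, and it is farthest from the mean for all $v$ near $V_j$. At $v=V_j$ its distance from the mean is positive, because $t$ contains a different response. But then the farther of $j$ and $n+1$ switches as $v$ crosses $V_j$, a contradiction. Hence $t=\{j,n+1\}$.

A tree has such a node for at most one $j$. If there are $K$ breakpoints in $(0,1)$, each of the $K+1$ remaining open intervals therefore contains at most one $V_j$. Thus $n\le2K+1$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:hard}: hardness without noise}

Take a 3-CNF formula on $L$ variables in which each clause has three distinct variables. Deciding satisfiability of such formulas is NP-hard, and counting their satisfying assignments is \#P-hard. We encode an assignment by $b\in\{-1,+1\}^L$, with $+1$ meaning true.

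Let $Q=L(L-1)+6\,\#\{\text{clauses}\}+3$. Choose an integer $\kappa$ of polynomial size such that $2\kappa$ is a perfect square and $\kappa\ge\max(1/\alpha,\,c_0QL^2)$, where $c_0$ is a large universal constant. Put
\[
v_0=0.8\sqrt{2\kappa},\qquad I=(v_0-1,v_0+1),\qquad\beta_l=\frac32-\frac{l}{2L}\quad(1\le l\le L).
\]
Some scores below are negative. Adding a constant to all scores and to $I$ only translates the prediction set.

\subsection{The data}

Besides the test point $\star$, with response $v\in I$, there are three kinds of points.
\begin{itemize}
\item \emph{Blocks} of $\kappa$ points with a common score. For each $l$, the blocks $P_l^\pm$ have score $\pm\beta_l$ and the blocks $E_l^\pm$ have score $\pm\beta_l/2$. One more block $U$ has score $0.9$.
\item $Q$ \emph{light} points. For $1\le i<l\le L$, two points $r_{i,l}^\pm$ have scores $\pm a_{i,l}$, chosen in \eqref{eq:a} below with $|a_{i,l}|\le1$. For each clause $\gamma$ and each variable $i$ in it, two points $r^\pm_{i,\gamma}$ have scores $\pm a_{i,\gamma}$, where $a_{i,\gamma}=1$ if the variable is negated and $a_{i,\gamma}=-1$ otherwise. Finally, $z,z_1,z_2$ have scores $0,1,1$.
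\item $\kappa^3$ \emph{ballast} points, each with score $-(v_0+0.9\kappa+2)/\kappa^3$.
\end{itemize}
The score of $r_{i,\gamma}^{b_i}$ is $+1$ if $b$ makes the corresponding literal false, and $-1$ otherwise.

The features are the indicators of the following sets:
\begin{align*}
A_l^\pm&=P_l^\pm\cup\{r^+_{i,l},r^-_{i,l}:i<l\},\\
D_l^\pm&=P_l^+\cup P_l^-\cup E_l^\pm\cup\{r^\mp_{l,j}:j>l\}\cup\{r^\mp_{l,\gamma}:\gamma\ni l\},\\
U_\gamma&=U\cup\{r^+_{i,\gamma},r^-_{i,\gamma}:i\in\gamma\},\\
U_0&=U\cup\{z,z_1,z_2\},\\
O&=\text{all points except $\star$ and $z$}.
\end{align*}
None of them contains $\star$. Along the path of $\star$, each split therefore removes from the current node its intersection with one of these sets.

\subsection{Approximate gains}

Consider a node $t$ that contains $\star$ and the ballast. The absolute scores sum to $O(L\kappa)$, so $\bar y_t=O(1/\kappa)$. Call $\sqrt{\Delta/\kappa}$ the \emph{gain} of a split. From
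\[
\Delta(A)=\frac{|t|}{|A|\,|t\setminus A|}\Big(\sum_{i\in A}(y_i-\bar y_t)\Big)^2
\]
we obtain the following values, each up to an error $O(\sqrt{Q/\kappa})$:
\begin{itemize}
\item a set made of $j\in\{1,2,3\}$ blocks and some light points has gain $|\text{sum of its $j$ block scores}|/\sqrt j$;
\item a set of light points has gain $0$;
\item the set $O$ has gain $0.8$ if $z\in t$, and $0.8\sqrt2$ otherwise.
\end{itemize}
We take $c_0$ so large that every error is below $1/(100L)$.

\subsection{Reading the digits of $v$}

We claim that the first $2L$ splits on the path of $\star$ form $L$ stages, and that stage $l$ removes $A_l^{-b_l}$ and then $D_l^{b_l}$, for some sign $b_l$.

Suppose that this holds before stage $l$. Each earlier stage $i$ has left only the block $E_i^{-b_i}$ and light points, so its sets have approximate gain at most $0.75$. The sets $U_\gamma$ and $U_0$ have gain $0.9$, and $O$ has gain $0.8$. For $j\ge l$, the sets $A_j^\pm$ have gain $\beta_j\ge1$ and the sets $D_j^\pm$ have gain $\beta_j/(2\sqrt3)$. Since $\beta_j$ decreases in steps of $1/(2L)$, one of $A_l^\pm$ wins. Call it $A_l^{-b_l}$.

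After its removal, $D_l^{b_l}$ has gain $3\beta_l/(2\sqrt2)>1.06\beta_l$, and every other set has gain at most $\beta_l$. So $D_l^{b_l}$ wins, which proves the claim.

We now determine $b_l$ exactly. At the start of stage $l$, the surviving light points with first index $i<l$ are $r^{b_i}_{i,j}$ for $j\ge l$ and $r^{b_i}_{i,\gamma}$ for $\gamma\ni i$. The size $N_l$ of the node does not depend on the signs. The scores belonging to stages $l,\dots,L$ cancel in pairs. With $e_i=-\kappa\beta_i/2+\sum_{\gamma\ni i}a_{i,\gamma}$, we get
\[
N_l\,\bar y_t=v-v_0+\sum_{i<l}b_i\Big(e_i+\sum_{j=l}^La_{i,j}\Big).
\]
Both sets $A_l^\pm\cap t$ have size $k_l=\kappa+l-1$. Their centered sums are
\[
\pm\kappa\beta_l+\sum_{i<l}b_ia_{i,l}-k_l\bar y_t .
\]
Hence $b_l$ is the sign of $k_l\bar y_t-\sum_{i<l}b_ia_{i,l}$ whenever this number is nonzero.

For each $i$, define $a_{i,L},a_{i,L-1},\dots,a_{i,i+1}$, in this order, by
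\begin{equation}\label{eq:a}
\Big(\frac{N_l}{k_l}-1\Big)a_{i,l}=2^{-i}+e_i+\sum_{j=l+1}^La_{i,j}.
\end{equation}
Since $|e_i|\le\kappa$ and $N_l/k_l\ge\kappa^2/2$, induction gives $|a_{i,l}|\le1$. These numbers are rational, with polynomial bit length. Substituting \eqref{eq:a} yields
\[
b_l=\operatorname{sign}\Big(v-v_0-\sum_{i<l}2^{-i}b_i\Big)
\]
whenever the argument is nonzero. If it is zero, the tie-breaking rule selects a sign and the stages continue.

Thus, apart from finitely many endpoints, $I$ is divided into $2^L$ intervals of length $2^{1-L}$, one for each assignment $b$, in lexicographic order.

\subsection{Evaluating the formula}

After stage $L$, one of the sets $U_\gamma$ or $U_0$ wins, since all other gains are at most $0.8$. Each of these sets meets the node in $\kappa+3$ points and has a positive centered sum, so the largest sum wins. The light points of $U_0$ sum to $2$. Those of $U_\gamma$ sum to $3$ if $b$ falsifies $\gamma$, and to at most $1$ otherwise. Hence $z$ is removed exactly when $b$ satisfies the formula.

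At the next step $O$ wins, since all other gains are at most $0.75$. The test point reaches the leaf $\{\star\}$ if $b$ satisfies the formula, and the leaf $\{\star,z\}$ otherwise. Its local rank is $0$ in the first case. It is $1/2$ in the second, because $v>0$.

The ballast points share a feature vector that no other point has. They therefore form a leaf, and their local ranks are $0$. There are at most $\kappa^2$ other points and $\kappa\ge1/\alpha$, so the ballast has at least $\lceil(1-\alpha)(n+1)\rceil$ points. By \eqref{eq:set}, for every $v\in I$,
\[
v\in C(X_{n+1})\iff S_{n+1}(v)=0\iff\text{the assignment read from $v$ satisfies the formula}.
\]

The construction takes polynomial time, which proves (i). The length of $C(X_{n+1})\cap I$ is $2^{1-L}$ times the number of satisfying assignments, which proves (ii).

For (iii), let $L\ge3$ and take the four clauses that contain variable $L$ unnegated and variables $1$ and $2$ with all possible signs. This formula holds exactly when $b_L=+1$. The $2^L$ intervals then lie alternately outside and inside $C(X_{n+1})$. This gives at least $2^{L-1}$ components, with $n$ polynomial in $L$. \qed

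\end{document}
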